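# Communication rounds for convex minimization with black-box fixed point constraints: a threshold at nonexpansiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a system of users who minimize a weighted average of $G$-Lipschitz convex functions over the common fixed points, in a ball of radius $R$, of $L$-Lipschitz quasi-nonexpansive operators, where $1\le L\le\infty$. Each user accesses its own data through evaluations, and only communication rounds are counted. We prove that, in high dimension, for weights at most $2/3$ and $\varepsilon\le R/800$, the optimal number of rounds for fixed-point residual $\varepsilon$ and objective gap $\delta$ is, up to absolute constants,
$$\Big(1+\min\{1,\sqrt{L-1}\}\,\frac R\varepsilon\Big)\Big(\frac R\varepsilon+\frac{GR}\delta\Big).$$
The upper bound is attained by a deterministic method that needs neither $L$ nor a constraint qualification. The lower bound holds for randomized methods with unlimited messages and any prescribed number $K$ of local evaluations per round, in a dimension that grows only logarithmically with $K$. The threshold $L=1$ also appears in the dependence on the dimension $k$. With a fixed number of users, polynomially many evaluations, and relative accuracies $k^{-c}$ for a fixed $c\ge1/2$, a randomized method needs $O(\sqrt k\log k)$ rounds when $L=1$, whereas every fixed $L>1$ requires $\Omega(k/\log k)$ rounds.

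**MSC:** 47H09; 65K10; 68Q17; 90C25

**Keywords:** Communication complexity; Distributed optimization; Fixed point; Quasi-nonexpansive operator

## 1 Introduction

Let $T$ be an operator on $\mathbb R^k$ with fixed-point set $\operatorname{Fix}T$, and let $f$ be a convex function. When the projection onto $\operatorname{Fix}T$ is unavailable, one can try to minimize $f$ over this set by evaluating $T$. The basic scheme, due to Yamada [27], is
$$x_{n+1}=T\big(x_n-\gamma_n\nabla f(x_n)\big).$$
Iiduka and coauthors [16, 24] developed such schemes for networks in which each user $i\in\mathcal I=\{1,\dots,m\}$ holds a function $f_i$ and an operator $T_i$. For a bounded closed convex set $X_0$ and weights $\omega_i$, Ekkarntrong, Arunrat and Nimana [10] studied the method
$$x_{n+1}=\sum_{i\in\mathcal I}\omega_i\operatorname*{argmin}_{u\in X_0}\Big\{f_i(u)+\frac1{2\gamma_n}\|u-T_ix_n\|^2\Big\}.\tag{1}$$
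For strongly quasi-nonexpansive operators and $\gamma_n=a/n^b$ with $0<b<1$, they showed that $\sum_i\omega_i\|T_ix_j-x_j\|^2$, averaged over $j\le n$, is $O(n^{-b})$.

Every iteration of (1) makes the users communicate. It is therefore natural to ask how few rounds any method can use, if the users may work much harder between rounds. Two known results suggest large savings. For a single nonexpansive operator, the optimal squared residual after $n$ evaluations is of order $n^{-2}$ [18, 23]. Without fixed point constraints, local work reduces the number of rounds for objective gap $\delta$ from order $\delta^{-2}$ to order $\delta^{-1}$ [17, 25]. Arjevani and Shamir [3] proved that $\delta^{-1}$ is optimal under a span assumption, and Woodworth and Srebro [26] gave related bounds for randomized methods with proximal oracles. These results do not cover several constraints that are known only through operators.

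In this work we answer the question under the following assumptions, for every $i\in\mathcal I$:

(A1) $T_i:\mathbb R^k\to\mathbb R^k$ is quasi-nonexpansive and $L$-Lipschitz, where $1\le L\le\infty$, and $L=\infty$ means that no continuity is assumed;

(A2) $f_i:\mathbb R^k\to\mathbb R$ is convex and $G$-Lipschitz;

(A3) $X_0$ is a closed convex subset of $\{x:\|x\|\le R\}$, and the feasible set $X$ below is nonempty.

Given positive weights with $\sum_i\omega_i=1$, the problem is
$$\begin{aligned}&\text{minimize}\quad F(x):=\sum_{i\in\mathcal I}\omega_if_i(x),\\&\text{subject to}\quad x\in X:=X_0\cap\bigcap_{i\in\mathcal I}\operatorname{Fix}T_i.\end{aligned}\tag{2}$$
Equal weights give the problem of [10]. Let $x^*$ be a solution and $F^*=F(x^*)$. We call $x\in X_0$ an *$(\varepsilon,\delta)$-solution* if
$$\sum_{i\in\mathcal I}\omega_i\|T_ix-x\|^2\le\varepsilon^2\quad\text{and}\quad F(x)\le F^*+\delta .$$
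Throughout, $0<\varepsilon\le R$, $\delta>0$, and
$$\sigma:=\min\{1,\sqrt{L-1}\},\qquad M:=\frac R\varepsilon+\frac{GR}\delta,\qquad N:=\Big(1+\frac{\sigma R}\varepsilon\Big)M.$$

Our main result is that $N$ is the optimal number of rounds in high dimension. Theorem 3.3 gives a method that stops within $O(N)$ rounds. Theorem 4.4 shows that every randomized method making $K$ evaluations per user and round needs $\Omega(N)$ rounds, provided that $X_0$ is the ball, $\max_i\omega_i\le2/3$, $\varepsilon\le R/800$ and $k\ge M^4\ln(mKM)$. For guarantees that are independent of the dimension, this has the following consequences.

- For nonexpansive operators, $n$ rounds give squared residual $O(n^{-2})$ and objective gap $O(n^{-1})$ simultaneously.
- For every fixed $L>1$, no prescribed amount of local work gives a squared residual of smaller order than $n^{-1}$. So the range of exponents in [10] cannot be extended beyond $b=1$ by any method.
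- For every fixed $L>1$ and $0<b\le1$, the best objective gap compatible with squared residual $O(n^{-b})$ is of order $n^{-1+b/2}$.

In Section 5 we turn to bounds in terms of the dimension. For $L=1$, a randomized method needs $O(\sqrt{mk}\,\ln(2mkM))$ rounds and polynomially many evaluations. For $L>1$ and $\varepsilon\le R/\sqrt k$, with the same ball and weights as above, $\Omega(\sigma^4k/\ln(mKk))$ rounds are necessary.

## 2 Preliminaries

An operator $T$ with $\operatorname{Fix}T\neq\emptyset$ is *$\rho$-strongly quasi-nonexpansive* if
$$\|Tx-z\|^2\le\|x-z\|^2-\rho\|Tx-x\|^2\qquad(x\in\mathbb R^k,\ z\in\operatorname{Fix}T),$$
and *quasi-nonexpansive* if this holds with $\rho=0$. For a nonempty closed convex set $C$, we write $P_C$ for the projection and $d_C$ for the distance function. If $u=P_Cw$ and $z\in C$, then
$$\langle w-u,z-u\rangle\le0.\tag{3}$$
For any three points, (3) implies
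$$\|2u-w-z\|\le\|w-z\|,\qquad\|w-u\|^2+\|u-z\|^2\le\|w-z\|^2.\tag{4}$$

An *evaluation* by user $i$ returns one of the following, for a point $x\in\mathbb R^k$ and a number $\gamma>0$ of the user's choice:

- the vector $T_ix$;
- the value $f_i(x)$ and the subdifferential $\partial f_i(x)$;
- the minimizer of $f_i+\frac1{2\gamma}\|\cdot-x\|^2$ over $X_0$.

A *method with budget $K$* proceeds in rounds. In a round, each user makes at most $K$ evaluations, one after another and adaptively, and then the users exchange everything they know. After the last round they output a point of $X_0$. Arithmetic is exact and free, messages are unlimited, and shared randomness is allowed. The data $X_0,R,G,\omega_i,\varepsilon,\delta$ are public. Method (1) has budget $2$. Our own methods use only operator values, function values and single subgradients.

By rescaling and subtracting constants, we assume in all proofs and algorithms that $R=G=1$ and $f_i(0)=0$. We write $\mathbb B$ for the closed unit ball and put $\varepsilon_0:=\min\{\varepsilon,\delta\}$, so that $1/\varepsilon_0\le M\le2/\varepsilon_0$.

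**Proposition 2.1** ([4]) *If $v$ is uniform on the unit sphere of $\mathbb R^d$, $\|x\|\le1$ and $s>0$, then $\Pr(|\langle v,x\rangle|\ge s)\le2e^{-ds^2/2}$.*

The remaining propositions are needed only in Section 5.

**Proposition 2.2** ([15]) *A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

**Proposition 2.3** *Let $Z$ have a log-concave density $\varrho$ on $\mathbb R^d$ and mean $\mu$.*

(i) ([8, 20]) *Every variable $W=\langle h,Z-\mu\rangle$ satisfies $|\mathbb EW^3|\le2(\mathbb EW^2)^{3/2}$ and $\mathbb EW^4\le C(\mathbb EW^2)^2$, with an absolute constant $C$.*

(ii) ([11, 12]) *We have $\varrho(\mu)\ge e^{-d}\sup\varrho$ and $\operatorname{Var}\ln\varrho(Z)\le d$.*

(iii) ([6]) *If $-\ln\varrho$ is $\alpha$-strongly convex and $g$ is $\Gamma$-Lipschitz on the support of $\varrho$, then $\operatorname{Var}g(Z)\le\Gamma^2/\alpha$.*

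**Proposition 2.4** ([22, Section 5.1]) *Let $\Psi$ be smooth on an open convex set, with positive definite Hessian, and put $\|h\|_\vartheta^2=D^2\Psi(\vartheta)[h,h]$. Suppose that $|D^3\Psi(\vartheta)[h,h,h]|\le2\|h\|_\vartheta^3$ for all $\vartheta,h$. If $\vartheta$ and $\vartheta+d$ lie in the domain and $\|d\|_\vartheta\le r<1$, then $\|h\|_{\vartheta+d}\ge(1-r)\|h\|_\vartheta$ and*
$$\big|D\Psi(\vartheta+d)[h]-D\Psi(\vartheta)[h]-D^2\Psi(\vartheta)[d,h]\big|\le\frac{r^2}{1-r}\|h\|_\vartheta .$$

**Proposition 2.5** ([2]) *Let $V$ be convex and $\Lambda$-Lipschitz on $[-1,1]^k$, and let $0<\gamma<1$. A Metropolis walk on the cells of a grid, with a number of steps polynomial in $k,\Lambda,1/\gamma$, produces a point whose law is within total variation $\gamma$ of the density proportional to $e^{-V}$.*

The walk uses $V$ only through the acceptance probabilities $\min\{1,e^{V(x)-V(y)}\}$. If it has $S$ steps, errors of size $\gamma/(2S)$ in the values of $V$ therefore change its law by at most a further $\gamma$.

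## 3 Algorithm and convergence result

Put $Y:=X_0\times[-1,1]$, which has diameter at most $\sqrt8$, and
$$Z_i:=\{(x,s)\in Y:T_ix=x,\ f_i(x)\le s\},\qquad\eta:=\frac{\varepsilon_0^2}{52}.$$
The set $Z_i$ contains $z_i:=(x^*,f_i(x^*))$. User $i$ cannot project onto $Z_i$, and uses the following substitute.

---

**Algorithm 1: Local step of user $i$**

**Initialization:** Given $w\in\mathbb R^{k+1}$, put $Q:=Y$.

**Iterative step:** Compute $(x,s):=P_Qw$.

1. If $\|T_ix-x\|>\eta$, intersect $Q$ with $\{(x',s'):\|x'-T_ix\|\le\|x'-x\|\}$ and repeat.
2. Otherwise, if $f_i(x)>s+\eta$, choose $g\in\partial f_i(x)$, intersect $Q$ with $\{(x',s'):f_i(x)+\langle g,x'-x\rangle\le s'\}$ and repeat.
3. Otherwise, return $\Pi_iw:=(x,s)$.

---

We equip $(\mathbb R^{k+1})^m$ with the norm $\|\mathbf u\|^2=\sum_i\omega_i\|u_i\|^2$ and define
$$\boldsymbol\Pi\mathbf w:=(\Pi_iw_i)_i,\qquad\mathbf T\big((x_i,s_i)_i\big):=(T_ix_i,s_i)_i.$$
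For a level $\ell\ge-1$, the users are coupled through the nonempty closed convex set
$$D_\ell:=\Big\{(x_i,s_i)_i\in Y^m:x_1=\dots=x_m,\ \sum_i\omega_is_i\le\ell\Big\}.$$

---

**Algorithm 2: Restarted distributed splitting method**

**Initialization:** Start one run for each level $\ell=-1+j\delta/2$, $j=0,\dots,\lceil4/\delta\rceil$. All runs share the same rounds. In each run, choose a center $\mathbf c\in D_\ell$.

**Iterative step (one phase of a run):**

1. Put $\mathbf v_0:=\mathbf c$. For $j=1,2,\dots$, use one round to compute
$$\mathbf y_j:=P_{D_\ell}\mathbf v_{j-1},\qquad\mathbf u_j:=\boldsymbol\Pi(2\mathbf y_j-\mathbf v_{j-1}),\qquad\mathbf v_j:=\mathbf v_{j-1}+\mathbf u_j-\mathbf y_j.$$
Abandon the run if $\|\mathbf v_j-\mathbf c\|>6$. Otherwise stop at the first $j=t$ with $\|\mathbf v_t-\mathbf c\|\le t\varepsilon_0/4$.
2. Put $\bar{\mathbf y}:=\frac1t\sum_{j=1}^t\mathbf y_j=(\bar x,\bar s_i)_i$. Use one round to compute all $T_i\bar x$ and $f_i(\bar x)$. If $\|\mathbf T\bar{\mathbf y}-\bar{\mathbf y}\|\le\varepsilon$, record $\bar x$ and end the run.
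3. Otherwise, let $H$ be the set of all $\mathbf p\in D_\ell$ such that
$$\|\mathbf p-\mathbf T\bar{\mathbf y}\|\le\|\mathbf p-\bar{\mathbf y}\|,\qquad\|\mathbf p-\mathbf v_j\|\le\|\mathbf p-\mathbf c\|\quad(1\le j\le t).$$
If $H$ is empty, abandon the run. If not, put $\mathbf c^+:=P_H\mathbf c$ and $\Delta:=\|\mathbf c^+-\mathbf c\|$. Abandon the run if the sum of $\Delta^2$ over its phases exceeds $8$. Otherwise start a new phase with center $\mathbf c^+$.

**Output:** A recorded point with the least value of $F$.

---

We comment on the design of the method.

(i) Step 1 is the Douglas–Rachford iteration [19], and Algorithm 1 is an outer approximation of Haugazeau's type (see [5]). The projections involve only sets that are already known, so they cost no evaluations.

(ii) Step 2 relies on the fact, familiar from Bruck's work [7], that averages of approximate fixed points of a nonexpansive operator are approximate fixed points. This can fail when $L>1$. The purpose of step 3 is to turn each failure into a long move of the center.

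(iii) The method, including its stopping rule, does not use $L$.

We first record what the local step delivers.

**Lemma 3.1** *Algorithm 1 stops after at most $1+4\|w-z_i\|^2/\eta^2$ iterations. Its output $u=(x,s)$ belongs to $Y$ and satisfies*
$$\|T_ix-x\|\le\eta,\qquad f_i(x)\le s+\eta,\qquad\langle w-u,z_i-u\rangle\le0 .$$

*Proof* Both kinds of half-space contain $Z_i$. Hence $z_i\in Q$ throughout, and the last inequality follows from (3). Each new half-space is at distance more than $\eta/2$ from the current point $u$. By (4), the next point $u'$ satisfies
$$\|w-u'\|^2\ge\|w-u\|^2+\eta^2/4 .$$
All these quantities are at most $\|w-z_i\|^2$, which bounds the number of iterations. The other two inequalities are the stopping conditions. □

The next lemma is the key estimate. It shows that an unsuccessful phase moves the center by an amount that pays for its rounds.

**Lemma 3.2** *Every phase that produces a point $\mathbf c^+$ satisfies*
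$$t+1\le\frac{20\Delta}{\varepsilon_0}\qquad\text{and}\qquad\varepsilon\le21\sigma\Delta .$$

*Proof* Since $\mathbf c^+\in H$, we have $\|\mathbf v_j-\mathbf c\|\le2\Delta$ for $0\le j\le t$. Since $\mathbf c\in D_\ell$, inequality (4) gives $\|\mathbf y_j-\mathbf c\|\le2\Delta$ and $\|\mathbf v_{j-1}-\mathbf y_j\|\le2\Delta$. Therefore
$$\|\bar{\mathbf y}-\mathbf c\|\le2\Delta,\qquad\|\mathbf u_j-\mathbf c\|\le4\Delta .$$
Using $\mathbf c^+\in H$ once more, we obtain
$$\varepsilon<\|\mathbf T\bar{\mathbf y}-\bar{\mathbf y}\|\le2\|\mathbf c^+-\bar{\mathbf y}\|\le6\Delta.\tag{5}$$
The minimality of $t$ gives $(t-1)\varepsilon_0/4\le\|\mathbf v_{t-1}-\mathbf c\|\le2\Delta$. Together with (5), this yields $t+1\le2+8\Delta/\varepsilon_0\le20\Delta/\varepsilon_0$.

If $L>2$, then $\sigma=1$ and the second claim follows from (5). Suppose that $L\le2$, so that $L^2-1\le3\sigma^2$. By Lemma 3.1,
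$$\|\mathbf T\bar{\mathbf y}-\mathbf u_j\|\le L\|\bar{\mathbf y}-\mathbf u_j\|+\eta,\tag{6}$$
and we know that $\|\bar{\mathbf y}-\mathbf u_j\|\le\min\{6\Delta,\sqrt8\}$. Put $\bar{\mathbf u}:=\frac1t\sum_j\mathbf u_j$. The function $\mathbf u\mapsto\|\mathbf T\bar{\mathbf y}-\mathbf u\|^2-\|\bar{\mathbf y}-\mathbf u\|^2$ is affine. Squaring (6) and averaging therefore gives
$$\begin{aligned}\|\mathbf T\bar{\mathbf y}-\bar{\mathbf u}\|^2-\|\bar{\mathbf y}-\bar{\mathbf u}\|^2&\le36(L^2-1)\Delta^2+2\sqrt8L\eta+\eta^2\\&\le108\sigma^2\Delta^2+\varepsilon^2/4.\end{aligned}$$
The stopping rule in step 1 means that
$$\|\bar{\mathbf u}-\bar{\mathbf y}\|=\|\mathbf v_t-\mathbf c\|/t\le\varepsilon_0/4.\tag{7}$$
Hence the left side of the preceding inequality exceeds $(3\varepsilon/4)^2-(\varepsilon/4)^2=\varepsilon^2/2$. We conclude that $\varepsilon^2<432\sigma^2\Delta^2$. □

In particular, no restart occurs when $L=1$.

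**Theorem 3.3** *Assume (A1)–(A3). Algorithm 2 stops after at most $3360N$ rounds and returns an $(\varepsilon,\delta)$-solution. Its budget is $O(M^7)$, independently of $k$, $m$ and $L$.*

*Proof* In every phase, step 1 ends by iteration $\lceil24/\varepsilon_0\rceil$. So a phase takes at most $26/\varepsilon_0$ rounds. By Lemma 3.2, a phase that is followed by another one takes at most $420\sigma\Delta^2/(\varepsilon\varepsilon_0)$ rounds, and the sum of $\Delta^2$ over these phases is at most $8$. Every run therefore ends within
$$\frac{26}{\varepsilon_0}+\frac{3360\,\sigma}{\varepsilon\varepsilon_0}\le3360N$$
rounds.

Since $|F^*|\le1$, there is a level with $F^*\le\ell\le F^*+\delta/2$. Consider its run, and note that $\mathbf z:=(z_i)_i\in D_\ell$. Put $\mathbf w_j:=2\mathbf y_j-\mathbf v_{j-1}$. Lemma 3.1 and (4) give
$$\|2\mathbf u_j-\mathbf w_j-\mathbf z\|\le\|\mathbf w_j-\mathbf z\|\le\|\mathbf v_{j-1}-\mathbf z\|.$$
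The point $\mathbf v_j$ is the midpoint of $\mathbf v_{j-1}$ and $2\mathbf u_j-\mathbf w_j$. Hence $\|\mathbf v_j-\mathbf z\|\le\|\mathbf c-\mathbf z\|\le\sqrt8$, and so $\|\mathbf v_j-\mathbf c\|<6$. Together with quasi-nonexpansiveness, this also shows that $\mathbf z\in H$. By (4),
$$\|\mathbf c^+-\mathbf z\|^2\le\|\mathbf c-\mathbf z\|^2-\Delta^2,$$
so the sum of $\Delta^2$ never exceeds $8$. Thus this run is not abandoned, and it records a point $\bar x$.

In its last phase, write $\bar{\mathbf u}=(x_i',s_i')_i$. Convexity and Lemma 3.1 give $f_i(x_i')\le s_i'+\eta$. Hence $f_i(\bar x)\le\bar s_i+\eta+\sqrt2\|\bar u_i-\bar y_i\|$. By (7),
$$F(\bar x)\le\ell+\eta+\sqrt2\,\varepsilon_0/4\le\ell+\delta/2\le F^*+\delta .$$
All recorded points pass the residual test, so the output is an $(\varepsilon,\delta)$-solution.

Finally, each component of $\mathbf v_j$ moves by at most $\sqrt8$ per iteration. The input of user $i$ in iteration $j$ is therefore within $\sqrt8(j+1)=O(1/\varepsilon_0)$ of $z_i$. By Lemma 3.1, a local step costs $O(\varepsilon_0^{-6})$ evaluations, and there are $O(1/\varepsilon_0)$ runs. □

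We have not optimized the constants or the budget.

**Remark 3.4** Lipschitz continuity of $T_i$ was used only in (6). Suppose instead that, for a known $\mu\ge1$,
$$\|T_ix-u\|\le\|x-u\|+\mu\|T_iu-u\|\qquad(x,u\in X_0).$$
This is condition (E) of [13]. Running Algorithm 1 with $\eta/\mu$ gives (6) with $L=1$, so $26M$ rounds suffice, with budget $O(\mu^2M^7)$. The condition holds with $\mu=2\kappa$ for a quasi-nonexpansive operator that satisfies the error bound $d_{\operatorname{Fix}T_i}(u)\le\kappa\|T_iu-u\|$ on $X_0$, where $\kappa\ge1$.

## 4 Worst-case example

In this section we show that Theorem 3.3 is optimal. We take $X_0=\mathbb B$ and assume that $\max_i\omega_i\le2/3$. The users can then be divided into two groups, called types $0$ and $1$, each of total weight at least $1/3$.

Following [3, 26], we use a chain of constraints owned alternately by the two types. As in [21, 26], we hide it by a random rotation. In a convex chain the admissible violations accumulate, which limits the useful length. We therefore divide the chain into blocks, and join them by saturating terms that erase the accumulated error. Related gates appear in nonconvex lower bounds [9]. Here two further things must be arranged: the Lipschitz constant must stay close to $1$, and the operator must be quasi-nonexpansive with respect to *all* its fixed points.

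Fix a budget $K\ge1$ and positive integers $J,t$ such that
$$\varepsilon\le t\varepsilon_0\le\frac1{400\sqrt J},\qquad\text{and either }J=1\text{ or }2\varepsilon\le\sigma t\varepsilon_0.\tag{8}$$
Let $\mathcal A:=\{1,\dots,J\}\times\{0,\dots,2t\}$, and let $e$ and $v_{l,j}$, $(l,j)\in\mathcal A$, be orthonormal vectors. Put
$$a_0:=100\varepsilon,\qquad a_j:=200\sqrt t\,\varepsilon_0\ \ (j\ge1),\qquad\theta:=\frac1{16t},\qquad y_{l,j}(x):=\frac{\langle v_{l,j},x\rangle}{a_j}.$$
The links of the chain are the half-spaces
$$H_{l,j}:=\{x:y_{l,j}(x)\ge y_{l,j-1}(x)-\theta\},\qquad1\le j\le2t.$$
For $\pi\in\{0,1\}$, let $C_\pi$ be the intersection of those $H_{l,j}$ with $j\equiv\pi\pmod 2$. Their normals are mutually orthogonal, so
$$P_{C_\pi}x-x=\sum_{l}\ \sum_{j\equiv\pi}\big(P_{H_{l,j}}x-x\big),\tag{9}$$
with orthogonal summands. For $\pi=0$, this vector is orthogonal to $e$ and to every $v_{l,0}$.

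The blocks are joined by the functions $\psi_1:=1$ and
$$\psi_{l+1}(x):=\min\Big\{1,\ \frac4t\sum_{j=t+1}^{2t}\Big(y_{l,j}(x)-\frac14\Big)_+-1\Big\},\qquad 1\le l<J.$$
Let $\xi\in[0,1/2]$ and $\zeta:=2^{-mKJt-5}$, and define
$$q(x):=P_{[-\zeta,\zeta]}\big(\xi-\langle e,x\rangle\big),\qquad\chi(x):=\sigma^2\big(\zeta-|q(x)|\big),$$
$$h_l(x):=\max\big\{y_{l,0}(x),\ \psi_l(x),\ \min\{1,\,y_{l,0}(x)+\chi(x)\}\big\}.$$
The tiny terms $q$ and $\chi$ remove unwanted fixed points. Finally, put
$$S_0x:=P_{C_0}x+q(x)e+a_0\sum_{l=1}^J\big(h_l(x)-y_{l,0}(x)\big)v_{l,0},\qquad S_1:=P_{C_1}.$$
Every user of type $\pi$ receives
$$T_i:=S_\pi P_{\mathbb B},\qquad f_i(x):=\max\big\{\tfrac12d_{C_\pi}(x),\ \|x\|-1\big\}.\tag{10}$$

**Lemma 4.1** *The instance (10) satisfies (A1)–(A3), and $F^*=0$. Its operators are continuous and $\frac12$-strongly quasi-nonexpansive.*

*Proof* We first show that
$$\operatorname{Fix}S_0=\{x\in C_0:\langle e,x\rangle=\xi,\ y_{l,0}(x)\ge1\text{ for all }l\}.$$
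Every point of the right side is fixed. Conversely, by orthogonality, a fixed point satisfies $x\in C_0$, $q(x)=0$ and $h_l(x)=y_{l,0}(x)$ for all $l$. If $J=1$, then $y_{1,0}(x)\ge\psi_1=1$. If $J\ge2$, then $\sigma>0$ and $\chi(x)>0$, which forces $y_{l,0}(x)\ge1$.

Let $z\in\operatorname{Fix}S_0$. The operator $S_0$ moves the coordinate along $e$ towards $\xi$ without passing it. It changes $y_{l,0}$ only by increasing it to a value at most $1$. On the remaining coordinates it acts as $P_{C_0}$. Hence $\langle x-S_0x,z-S_0x\rangle\le0$, and $S_0$ is $1$-strongly quasi-nonexpansive by (4). The same is true of $S_1$ and $P_{\mathbb B}$.

The point $x^*:=\xi e+\sum_{l,j}a_jv_{l,j}$ is fixed by $S_0$ and $S_1$. By (8),
$$\|x^*\|^2\le\tfrac14+9\cdot10^4Jt^2\varepsilon_0^2<1.$$
For $z\in\mathbb B\cap\operatorname{Fix}S_\pi$ we have
$$\|T_ix-z\|^2\le\|x-z\|^2-\|P_{\mathbb B}x-x\|^2-\|T_ix-P_{\mathbb B}x\|^2 .$$
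It follows that $\operatorname{Fix}T_i=\mathbb B\cap\operatorname{Fix}S_\pi$ and that $T_i$ is $\frac12$-strongly quasi-nonexpansive. The functions $f_i$ are convex, nonnegative and $1$-Lipschitz, and they vanish at $x^*$.

It remains to bound the Lipschitz constant of $S_0$. On the orthogonal complement of the vectors $v_{l,0}$, it acts as a nonexpansive map. If $J=1$, then $h_1=\max\{y_{1,0},1\}$ and $S_0$ is nonexpansive. Let $J\ge2$, fix $x,x'$, and write $[g]:=|g(x)-g(x')|$. Then
$$[h_l]\le\big([y_{l,0}]^2+[\psi_l]^2\big)^{1/2}+[\chi].$$
The Cauchy–Schwarz inequality and (8) give
$$a_0\Big(\sum_l[\psi_l]^2\Big)^{1/2}\le\frac{4a_0}{a_1\sqrt t}\|x-x'\|=\frac{2\varepsilon}{t\varepsilon_0}\|x-x'\|\le\sigma\|x-x'\|,$$
and also $a_0\sqrt J\,[\chi]\le\frac14\sigma^2\|x-x'\|$. By Minkowski's inequality, the Lipschitz constant of $S_0$ is at most
$$\sqrt{1+\sigma^2}+\sigma^2/4\le1+\sigma^2\le L.\qquad\square$$

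Continuous operators satisfy the demi-closedness principle, so the example meets the assumptions on the operators made in [10]. Next we show that every approximate solution reaches the end of the chain.

**Lemma 4.2** *Every $(\varepsilon,\delta)$-solution $x$ of the instance (10) satisfies $y_{J,2t}(x)\ge3/4$.*

*Proof* Each type has weight at least $1/3$, so
$$\|S_0x-x\|^2+\|S_1x-x\|^2\le3\varepsilon^2,\qquad d_{C_0}(x)+d_{C_1}(x)\le6\delta .$$
Since $d_{C_\pi}(x)\le\|S_\pi x-x\|$, we obtain $d_{C_0}(x)^2+d_{C_1}(x)^2\le36\varepsilon_0^2$. Put $g_{l,j}:=(y_{l,j-1}(x)-y_{l,j}(x)-\theta)_+$. By (9),
$$\sum_{l,j}\frac{g_{l,j}^2}{a_{j-1}^{-2}+a_j^{-2}}\le36\varepsilon_0^2 .$$
For each $l$, the Cauchy–Schwarz inequality now gives
$$\sum_{j=1}^{2t}g_{l,j}\le6\varepsilon_0\big(a_0^{-2}+4ta_1^{-2}\big)^{1/2}\le\frac{6\sqrt2}{100}<0.09 .$$
Moreover, $a_0(h_l(x)-y_{l,0}(x))\le\sqrt3\,\varepsilon$, so $y_{l,0}(x)\ge\psi_l(x)-0.02$. Since $2t\theta=1/8$, it follows that
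$$y_{l,j}(x)\ge\psi_l(x)-\tfrac14\qquad(0\le j\le2t).$$
If $\psi_l(x)=1$ and $l<J$, this implies $\psi_{l+1}(x)=1$. Since $\psi_1=1$, induction completes the proof. □

We now let $(v_{l,j})$ be a uniformly random orthonormal family in $e^\perp$, and let $\xi$ be independent and uniform on $[0,1/2]$.

**Lemma 4.3** *Let $k\ge5(t/\varepsilon_0)^2\ln(mK/\varepsilon_0)$. For every method with budget $K$ and at most $Jt$ rounds, the output $\hat x$ satisfies $y_{J,2t}(\hat x)<3/4$ with probability at least $3/4$.*

*Proof* Put $r(l,j):=(l-1)t+j+1$ and
$$\mathcal A_{s,\pi}:=\{(l,j)\in\mathcal A:\ r(l,j)<s,\ \text{ or }\ r(l,j)=s\text{ and }j\equiv\pi\}.$$
We compare the true execution with a *truncated execution*. In its round $s$, users of type $\pi$ are answered from (10) with the following changes:

- the half-spaces $H_{l,j}$ with $r(l,j)>s$ are omitted;
- the terms $(h_l-y_{l,0})v_{l,0}$ with $r(l,0)>s$ are omitted;
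- in the functions $\psi_l$, the summands with indices outside $\mathcal A_{s,0}$ are omitted;
- $\chi$ is replaced by $0$, and $q(x)$ by $\zeta$ if $\langle e,x\rangle\le\xi$ and by $-\zeta$ otherwise.

These answers involve only the vectors indexed by $\mathcal A_{s,\pi}$. The same is true of all answers given to either type in earlier rounds.

To each evaluation we attach an *inspected point*. It is $P_{\mathbb B}x$ for an operator evaluation at $x$, the returned point for a proximal evaluation, and $x$ for a function evaluation with $\|x\|\le2$. Function evaluations with $\|x\|>2$ need no inspected point, because both the true and the truncated function equal $\|\cdot\|-1$ near $x$. Call an inspected point $x$ of type $\pi$ in round $s$ *quiet* if
$$|y_{l,j}(x)|<\theta/2\qquad\text{for all }(l,j)\notin\mathcal A_{s,\pi},\tag{11}$$
and if, for an operator evaluation, also $|\langle e,x\rangle-\xi|\ge\zeta$.

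At a quiet point, the true and truncated answers agree. Indeed, if $H_{l,j}$ is omitted and $j\equiv\pi$, then neither $(l,j)$ nor $(l,j-1)$ belongs to $\mathcal A_{s,\pi}$. So $x$ is interior to $H_{l,j}$. By (9), the true and truncated projections and functions agree near $x$. This also covers proximal evaluations, since a local minimizer of a convex function is global.

For an operator evaluation, the replacements of $q$ and $\chi$ are exact, and the omitted summands of $\psi_l$ vanish. If $r(l,0)>s$, then $l\ge2$ and $r(l-1,j)>s$ for all $j>t$. Thus $\psi_l(x)=-1$ and $h_l(x)=y_{l,0}(x)$, so the omitted term vanishes as well.

It is therefore enough to show that, with probability at least $3/4$, all inspected points of the truncated execution are quiet and its output satisfies $|y_{J,2t}(\hat x)|<\theta/2$.

Condition on the random seed, on $\xi$, and on the vectors indexed by $\mathcal A_{s,\pi}$. The inspected points of type $\pi$ in round $s$ are then fixed and have norm at most $2$. Each remaining $v_{l,j}$ is uniform on the unit sphere of a subspace of dimension at least $k-|\mathcal A|$. Since $a_j\theta/2\ge3\varepsilon_0/t$, Proposition 2.1 shows that one inequality in (11) fails with probability at most
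$$2\exp\big(-(k-|\mathcal A|)\varepsilon_0^2/t^2\big)\le2\Big(\frac{\varepsilon_0}{mK}\Big)^4 .$$
Here we used $|\mathcal A|\le3Jt$ and $Jt\le(400\varepsilon_0)^{-2}$. The same bound applies to the output, because $r(J,2t)>Jt$. There are at most $(mKJt+1)|\mathcal A|\le6mK(400\varepsilon_0)^{-4}$ inequalities, so the probability that any of them fails is less than $1/8$.

Now condition instead on the seed and all the vectors. The truncated execution depends on $\xi$ only through at most $mKJt$ comparisons, and each threshold is determined by the earlier outcomes. Fewer than $2^{mKJt}$ thresholds can therefore occur. The probability that $\xi$ lies within $\zeta$ of one of them is at most $4\zeta\,2^{mKJt}=1/8$. □

**Theorem 4.4** *Let $1\le L\le\infty$, let $X_0$ be the ball of radius $R$, and let $\max_i\omega_i\le2/3$. Suppose that*
$$\varepsilon\le R/800,\qquad k\ge M^4\ln(mKM).$$
*For every randomized method with budget $K$ and at most $10^{-7}N$ rounds, there is an instance satisfying (A1)–(A3) on which the method fails to return an $(\varepsilon,\delta)$-solution with probability at least $3/4$. Its operators are continuous and $\frac12$-strongly quasi-nonexpansive.*

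*Proof* We choose $J$ and $t$ in two cases.

*Case 1.* Assume that $\sigma\ge1200\varepsilon$. Put
$$t:=\Big\lceil\frac{2\varepsilon}{\sigma\varepsilon_0}\Big\rceil,\qquad J:=\Big\lfloor\Big(\frac\sigma{1200\varepsilon}\Big)^2\Big\rfloor .$$
Then $2\varepsilon/\sigma\le t\varepsilon_0\le3\varepsilon/\sigma$, and (8) holds. We have $Jt\ge\sigma/(1200^2\varepsilon\varepsilon_0)$ and $N\le4\sigma/(\varepsilon\varepsilon_0)$.

*Case 2.* Assume that $\sigma<1200\varepsilon$. Put $J:=1$ and $t:=\lfloor1/(400\varepsilon_0)\rfloor$. Then $t\varepsilon_0\ge1/800\ge\varepsilon$, and (8) holds. We have $N\le2402/\varepsilon_0$.

In both cases $Jt\ge10^{-7}N$. Since $t/\varepsilon_0\le M^2/400$, Lemma 4.3 applies. By Lemmas 4.1 and 4.2, the method fails with probability at least $3/4$ on a random admissible instance, and hence on some fixed one. □

**Remark 4.5** The example depends on $K$ in two ways, and some dependence of each kind is unavoidable. The dimension must grow with $K$, because evaluating all data on an $\varepsilon_0/2$-net of $X_0$ solves the problem in one round. The error-bound constant of the operators must also grow with $K$ when $N$ is much larger than $M$, by Remark 3.4. In our example it is exponentially large, because $\zeta$ is exponentially small.

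## 5 Dependence on the dimension

When the dimension is moderate, the classical center-of-gravity method gives a different bound. We include its short proof, because we also use it as a subroutine.

**Lemma 5.1** *Assume (A1)–(A3), and let $X_0$ be the ball of radius $R$. An $(\varepsilon,\delta)$-solution can be found in $O(k\ln(4M))$ rounds with budget $2$.*

*Proof* Maintain a convex body, initially $\mathbb B$, and evaluate all data at its centroid $x$. If $\|T_ix-x\|>\varepsilon$ for some $i$, keep the part where $\langle T_ix-x,u-x\rangle\ge0$. Otherwise record $x$, choose $g\in\partial F(x)$, and keep the part where $\langle g,u-x\rangle\le0$.

Until an $(\varepsilon,\delta)$-solution is recorded, every cut has a nonzero normal and retains $(1-\varepsilon_0/4)x^*+(\varepsilon_0/4)\mathbb B$, whose points are within $\varepsilon_0/2$ of $x^*$. For cuts of the first kind, this follows from $\langle T_ix-x,x^*-x\rangle\ge\frac12\|T_ix-x\|^2$. For the second kind, it follows from the subgradient inequality. Proposition 2.2 now bounds the number of rounds, after which we output the best recorded point. □

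For every fixed $L>1$, polynomially many local evaluations improve this only by logarithmic factors once $\varepsilon\le R/\sqrt k$.

**Theorem 5.2** *Let $L>1$, let $X_0$ be the ball of radius $R$, and suppose that $\max_i\omega_i\le2/3$ and $\varepsilon\le R/\sqrt k$. The conclusion of Theorem 4.4 holds for every randomized method with budget $K$ and $n$ rounds, where*
$$1\le n\le\frac{10^{-8}\sigma^4k}{\ln(mKk)}.$$

*Proof* Put $\varepsilon_1:=7\sigma^{-1}(\ln(mKk)/k)^{1/2}\ge k^{-1/2}$. The hypothesis gives $1\le n\le(\sigma/(1200\varepsilon_1))^2$. Use the parameters of Case 1 in the proof of Theorem 4.4 for the weaker tolerances $(\varepsilon_1,\max\{\delta,\varepsilon_1\})$. Then $J\ge n$ and $t\le3/\sigma$, so that $5(t/\varepsilon_1)^2\ln(mK/\varepsilon_1)\le45k/49$. Lemmas 4.1–4.3 apply. □

We now show that this obstruction disappears when $L=1$. Put $\Omega:=[-1,1]^k$. The main step replaces a nonexpansive operator by a convex function that can be evaluated locally. The function is obtained by averaging resolvents over many scales, so that their deviations from projections telescope.

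**Lemma 5.3** *Let $T$ be nonexpansive, let $z\in\mathbb B\cap\operatorname{Fix}T$, and let $p\ge2$ be an integer. There is a convex $4\sqrt k$-Lipschitz function $\phi:\Omega\to[0,\infty)$ such that*
$$\phi(z)=0,\qquad\|Tv-v\|^2\le8\phi(v)+40k/p\quad(v\in\Omega).$$
*Each value $\phi(v)$ can be computed within $28k/p$ from $O(kp^2\ln(kp))$ evaluations of $T$, without knowing $z$.*

*Proof* Put $r:=2\sqrt k$ and $A:=\mathrm{Id}-T$, which is monotone. Define
$$U_l:=\operatorname{conv}\{u:\|u-z\|\le r,\ \|Au\|\le rp^{-l}\},\qquad\phi:=\frac1p\sum_{l=1}^pd_{U_l}^2 .$$
The sets $U_l$ are compact, decrease with $l$, and contain $z$. Since $\|v-z\|\le r$ on $\Omega$, the function $\phi$ is convex and $2r$-Lipschitz there, and $\phi(z)=0$.

Let $w=\sum_j\alpha_jw_j$ be a convex combination of points that generate $U_1$. Then
$$\|Tw-w\|^2=\sum_j\alpha_j\big(\|Tw-w_j\|^2-\|w-w_j\|^2\big)\le\frac{4r^2}p+\frac{r^2}{p^2}\le\frac{5r^2}p .$$
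Taking $w=P_{U_1}v$ gives $\|Tv-v\|\le2d_{U_1}(v)+(5r^2/p)^{1/2}$. As $d_{U_1}^2\le\phi$, the residual bound follows.

For $v\in\Omega$, let $u_l$ be the fixed point of the contraction $u\mapsto(v+p^lTu)/(1+p^l)$. Thus $v-u_l=p^lAu_l$. Monotonicity gives $\langle v-u_l,z-u_l\rangle\le0$, and so $u_l\in U_l$ by (4). For each point $w$ that generates $U_{l+1}$, monotonicity also gives
$$\langle v-u_l,w-u_l\rangle\le p^l\langle Aw,w-u_l\rangle\le2r^2/p .$$
The resulting affine inequality holds on all of $U_{l+1}$. Therefore
$$d_{U_l}(v)^2\le\|v-u_l\|^2\le d_{U_{l+1}}(v)^2+4r^2/p .$$
Averaging and telescoping, we obtain
$$0\le\frac1p\sum_{l=1}^p\|v-u_l\|^2-\phi(v)\le\frac{5r^2}p.\tag{12}$$

Apply Lemma 5.1 to the contraction above, with one user, zero objective and $R=r+1$. It finds a point with residual at most $1/(p(1+p^l))$ from $O(kp\ln(kp))$ evaluations. That point is within $1/p$ of $u_l$. Substituting these points in (12) adds an error of at most $2r^2/p$. □

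The next lemma is path following with the log-Laplace transform, as in the work on the entropic barrier [1, 8]. For distributed interior-point methods in linear programming, see [14]. We need a version that tolerates inexact function values.

**Lemma 5.4** *Let user $i$ hold an $\alpha$-strongly convex, $\Gamma$-Lipschitz function $g_i$ on $\Omega$. Let $0<\alpha,\gamma\le1\le\Gamma$ and $B:=2mk\Gamma/(\alpha\gamma)$. With probability at least $3/4$, the sum $\sum_ig_i$ can be minimized over $\Omega$ within $\gamma$ in $O(\sqrt{mk}\ln B)$ rounds. For an absolute constant $C$, each user needs at most $B^C$ values of $g_i$, each known within $B^{-C}$.*

*Proof* For $\vartheta=(\theta_1,\dots,\theta_m,\tau)$ with $\sum_i\theta_i=0$ and $\tau>0$, put
$$\Psi(\vartheta):=\sum_i\ln\int_{x\in\Omega,\ s\ge g_i(x)}e^{\langle\theta_i,x\rangle-\tau s}\,dx\,ds .$$
The derivatives of each summand are cumulants of a log-concave law on $\mathbb R^{k+1}$. By Proposition 2.3(i), $\Psi$ satisfies the hypothesis of Proposition 2.4. By Proposition 2.3(ii), $\|\vartheta\|_\vartheta^2\le\nu:=m(k+1)$.

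Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of the $x$-marginal of the $i$th law. Its density on $\Omega$ is proportional to $e^{\langle\theta_i,x\rangle-\tau g_i(x)}$. On the subspace $E:=\{(h_1,\dots,h_m,0):\sum_ih_i=0\}$ we have
$$D\Psi(\vartheta)[h]=\sum_i\langle h_i,\mu_i\rangle,\qquad\|h\|_\vartheta^2=\sum_i\langle h_i,\Sigma_ih_i\rangle .$$
We maintain the condition
$$|D\Psi(\vartheta)[h]|\le\tfrac1{20}\|h\|_\vartheta\qquad(h\in E).\tag{13}$$
It holds for $\theta_i=0$ and $\tau=c/(\Gamma k\sqrt m)$, with a small absolute constant $c$. Indeed, the densities then differ from the uniform density by factors at most $e^{2c/\sqrt{mk}}$, so $\Sigma_i\succeq\frac16\mathrm{Id}$ and $\|\mu_i\|=O(c/\sqrt m)$.

Suppose that (13) holds. The Newton step $d_0\in E$ for the restriction of $\Psi$ to $\vartheta+E$ is determined by the $\mu_i$ and $\Sigma_i$, and $\|d_0\|_\vartheta\le1/20$. In one round, the users exchange estimates of $\Sigma_i$ with relative error at most $10^{-3}$, and estimates of $\mu_i$ with error at most $10^{-3}/\sqrt m$ in the norm of $\Sigma_i^{-1}$. The Newton step $\hat d\in E$ computed from them satisfies
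$$\|\hat d-d_0\|_\vartheta\le\frac{10^{-3}(1+1/20)}{1-10^{-3}}<\frac1{200}.$$
Replace $\vartheta$ by $\vartheta+\hat d+\vartheta/(200\sqrt\nu)$. This step differs from $d_0$ by at most $0.01$ in the local norm, and has local norm at most $0.06$. By Proposition 2.4, condition (13) holds at the new point, even with the constant $(0.01+0.004)/0.94$. Each round thus multiplies $\tau$ by $1+1/(200\sqrt\nu)$.

We next draw consequences from (13). Proposition 2.3(iii) gives $\Sigma_i\preceq(\alpha\tau)^{-1}\mathrm{Id}$. Taking $h$ with two opposite nonzero components, we obtain
$$\|\mu_i-\mu_1\|\le(\alpha\tau)^{-1/2}.\tag{14}$$
Under the $i$th law, $s-g_i(x)$ is exponential with rate $\tau$ and independent of $x$. Hence $\|(0,\dots,0,\tau)\|_\vartheta^2\le m(1+\tau\Gamma^2/\alpha)$. Taking $h=(\theta_1,\dots,\theta_m,0)$ in (13) gives
$$\sum_i\langle\theta_i,\mu_i\rangle\le\sqrt\nu+\sqrt{m(1+\tau\Gamma^2/\alpha)}.$$
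Combining this with the first inequality of Proposition 2.3(ii), we find that all $x_1,\dots,x_m\in\Omega$ satisfy
$$\tau\sum_i\big(g_i(\mu_i)-g_i(x_i)\big)+\sum_i\langle\theta_i,x_i\rangle\le4mk+\Gamma\sqrt{m\tau/\alpha}.\tag{15}$$

Take every $x_i$ to be the minimizer of $\sum_ig_i$. By (14) and (15), any point of $\Omega$ within $(\alpha\tau)^{-1/2}$ of $\mu_1$ has objective error $O(mk/\tau+m\Gamma/\sqrt{\alpha\tau})$. This is at most $\gamma$ once $\tau$ exceeds a constant multiple of $B^2$, which takes $O(\sqrt{mk}\ln B)$ rounds. We then output the estimate of $\mu_1$.

It remains to produce the estimates. Taking $x_i=\theta_i/\|\theta_i\|$ in (15), with $x_i=0$ if $\theta_i=0$, shows that every $\|\theta_i\|$ is bounded by a polynomial in $B$. So Proposition 2.5 applies with polynomial parameters. By the fourth-moment bound of Proposition 2.3(i) and Chebyshev's inequality, empirical means and covariances of polynomially many exact samples have the required relative accuracy, with total failure probability at most $1/8$. The empirical means lie in $\Omega$. Finally, we run the walks with polynomially small total variation error and value error. All their outputs can then be coupled with exact samples, except with probability $1/8$. □

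**Theorem 5.5** *Assume (A1)–(A3) with $L=1$. There is a randomized method that returns an $(\varepsilon,\delta)$-solution with probability at least $3/4$ in*
$$O\big(\sqrt{mk}\,\ln(2mkM)\big)$$
*rounds. Its budget is polynomial in $m$, $k$ and $M$.*

*Proof* Let $\phi_i$ be given by Lemma 5.3 for $T_i$ and $z=x^*$, with $p\ge80k/\varepsilon^2$. Put
$$\beta:=\frac{\varepsilon^2}{48},\qquad\alpha:=\frac{\beta\varepsilon_0}{2m},\qquad\gamma:=\frac{\beta\varepsilon_0}4,$$
$$g_i:=\omega_i\big(\beta f_i+\phi_i+(1+4\sqrt k)\,d_{X_0}\big)+\frac\alpha2\|\cdot\|^2 .$$
These functions are $\alpha$-strongly convex and $11\sqrt k$-Lipschitz on $\Omega$. Neither constant depends on $p$. We can therefore choose $p$ polynomially large, so that the values of $g_i$ are computable with the accuracy required by Lemma 5.4.

Let $\hat v$ be the $\gamma$-minimizer provided by that lemma, and output $\hat x:=P_{X_0}\hat v$. The function $\beta F+\sum_i\omega_i\phi_i$ is $(1+4\sqrt k)$-Lipschitz on $\Omega$. Hence
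$$\beta F(\hat x)+\sum_i\omega_i\phi_i(\hat x)\le\sum_ig_i(\hat v)\le\sum_ig_i(x^*)+\gamma\le\beta\Big(F^*+\frac{\varepsilon_0}2\Big).$$
It follows that $F(\hat x)\le F^*+\delta$. Since $F^*-F(\hat x)\le2$, we also have $\sum_i\omega_i\phi_i(\hat x)\le3\beta$. Lemma 5.3 now gives
$$\sum_i\omega_i\|T_i\hat x-\hat x\|^2\le24\beta+40k/p\le\varepsilon^2.\qquad\square$$

For fixed $m$ and $\varepsilon/R=\delta/(GR)=k^{-c}$ with $c\ge1/2$, Theorems 5.2 and 5.5 give the separation stated in the abstract. We do not claim that the dependence on $m$ and $k$ in Theorem 5.5 is optimal.
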